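# A SHARP GROWTH CONDITION ON THE MULTIPLIERS IN DENNIS, EL-ALEM, AND MACIEL'S CLASS OF TRUST-REGION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

El-Alem's convergence theorem for the trust-region algorithms of Dennis, El-Alem, and Maciel requires bounded Lagrange multiplier estimates. We determine how fast the estimates may grow, keeping his smoothness, boundedness, and full-rank assumptions on the problem.

Let the estimates be $O(\Lambda_k)$ and the model Hessians be $O(B_k)$ after $k$ accepted steps, where $1\le B_k\le\Lambda_k$ and both sequences are nondecreasing. We prove that all such algorithms terminate, for every positive tolerance, if and only if $\sum_k B_k^{-8/5}\Lambda_k^{-17/5}=\infty$. With bounded model Hessians, the critical power growth is $k^{5/17}$.

KEY WORDS: Equality constrained optimization, trust region, augmented Lagrangian, unbounded multipliers, global convergence

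## 1 INTRODUCTION

Composite-step trust-region algorithms are a standard tool for the problem

$$\text{(EQ)}\equiv\begin{cases}\textit{minimize}&f(x)\\ \textit{subject to}&C(x)=0,\end{cases}$$

where $f:\Re^n\to\Re$ and $C:\Re^n\to\Re^m$ are smooth and $m<n$. Following Byrd and Omojokun (see Omojokun (1989)[11]), they split the step into two parts. One part reduces the linearized constraint violation. The other reduces a quadratic model of the Lagrangian $\ell(x,\lambda)=f(x)+\lambda^TC(x)$.

Dennis, El-Alem, and Maciel (1997)[2] introduced a broad class of these algorithms, the DEM class, in which steps are tested with an augmented Lagrangian. El-Alem (1997)[5] described the class by eight assumptions and proved that

$$\lim_{k\to\infty}\|C(x_k)\|=0,\qquad \liminf_{k\to\infty}\|W_k^T\nabla f(x_k)\|=0,$$

where the columns of $W_k$ span the null space of $\nabla C(x_k)^T$.

The theory has been extended to second-order points by Dennis and Vicente (1997)[3], to degenerate constraints by El-Alem (1999)[6], to nonmonotone penalty parameters by Gomes, Maciel, and Martínez (1999)[7], and to inexact computations by Heinkenschloss and Vicente (2001)[9]. All of these analyses use bounded multiplier estimates. The question does not arise in the same form when the merit function contains no multipliers, as in Byrd, Gilbert, and Nocedal (2000)[1] or Dimou and O'Neill (2026)[4].

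The analogous question for model Hessians is classical. Powell (1984)[13] allowed their norms to grow linearly in unconstrained optimization. Toint (1988)[14] used divergence of the series of reciprocal bounds, and Leconte and Orban (2023)[10] studied complexity. We know of no corresponding result for the multipliers in the DEM class.

Suppose that the multiplier estimates are $O(\Lambda_k)$ and the model Hessians are $O(B_k)$, with nondecreasing bounds $1\le B_k\le\Lambda_k$. This range includes both bounded approximations and the exact Hessian of the Lagrangian. Under the problem assumptions of [5], we prove that

$$\sum_{k=0}^\infty B_k^{-8/5}\Lambda_k^{-17/5}=\infty \tag{1}$$

implies $\liminf_k\,[\|W_k^T\nabla f(x_k)\|+\|C(x_k)\|]=0$. The main theorem of [5] is the case of constant bounds.

Condition (1) cannot be weakened. Whenever it fails, some member of the class generates bounded iterates whose reduced gradients stay away from zero, on one fixed quadratic problem. Nor can the lower limit be replaced by a limit, even for feasibility alone, once $\{\Lambda_k\}$ is unbounded.

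Section 2 describes the algorithms and Section 3 lists the problem assumptions. We prove that (1) is sufficient in Section 4 and necessary in Section 5. Section 6 closes with some remarks.

We write $f_k=f(x_k)$, $\ell_k=\ell(x_k,\lambda_k)$, and likewise for other functions. Norms are Euclidean, and

$$c_k=\|C_k\|,\qquad g_k=\|W_k^T\nabla f_k\|=\|W_k^T\nabla_x\ell_k\|.$$

## 2 THE DEM CLASS WITH UNBOUNDED MULTIPLIERS

### 2.1 Description of the class

Iteration $k$ starts from $x_k$, $\lambda_k$, $W_k$, and a symmetric matrix $H_k$. It consists of one or more trials. Each trial has a radius $\delta$, a step $s$, a multiplier estimate $\lambda^+$, and a penalty parameter $\rho$. For the accepted trial we denote these by $\delta_k$, $s_k$, $\lambda_{k+1}$, and $\rho_k$. Thus $k$ counts accepted steps.

The step is $s=s^n+s^t$, where $\|s^n\|\le\sigma_1\delta$, $\nabla C_k^Ts^t=0$, and $\|s\|\le\delta$, with $\sigma_1\in(0,1)$ fixed. Let $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$, and put

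$$A=C_k+\nabla C_k^Ts,\qquad v=c_k^2-\|A\|^2,\qquad T=q_k(s^n)-q_k(s).$$

The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Its actual and predicted reductions are

$$Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda^+;\rho),\qquad Pred=-N+\rho v,$$

where

$$\begin{aligned}N&=q_k(s)-q_k(0)+(\lambda^+-\lambda_k)^TA\\&=\nabla f_k^Ts+\tfrac12s^TH_ks-\lambda_k^TC_k+(\lambda^+)^TA.\end{aligned} \tag{2}$$

Given a tentative value $\rho^-$ and a constant $\beta_o>0$, the penalty parameter is

$$\rho=\begin{cases}\rho^-&\text{if }N\le\rho^-v/2,\\ 2N/v+\beta_o&\text{otherwise.}\end{cases} \tag{3}$$

At the first trial $\rho^-=\rho_{k-1}$. At later trials $\rho^-$ may be either $\rho_{k-1}$ or the value from the preceding trial; our results hold for both conventions. In every case,

$$\rho\ge\rho_{k-1},\qquad Pred\ge\tfrac12\rho v. \tag{4}$$

### 2.2 Summary of the class

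**Algorithm 2.1.**

**step 0.** Fix $\alpha,\eta_1\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$, and $\varepsilon_{tol}\ge0$. Start from $x_0$ and $\lambda_0$, with $\rho_{-1}=1$ and $k=0$.

**step 1.** Stop if $g_k+c_k\le\varepsilon_{tol}$. Otherwise select $H_k$ and $\delta\in[\delta_{\min},\delta_{\max}]$.

**step 2.** Compute $s^n$ and $s^t$, taking $s^t=0$ if $W_k^T\nabla q_k(s^n)=0$.

**step 3.** Select $\lambda^+$ and obtain $\rho$ from (3).

**step 4.** If $Ared<\eta_1Pred$, replace $\delta$ by $\alpha\|s\|$ and return to step 2. Otherwise accept the trial, set $x_{k+1}=x_k+s$, increase $k$ by one, and return to step 1.

### 2.3 Characterization of the enlarged class

Fix nondecreasing sequences with $1\le B_k\le\Lambda_k$. The class DEM$(\Lambda,B)$ consists of the instances of Algorithm 2.1 that satisfy the following conditions for some constants $\sigma_2,\sigma_3\in(0,1]$ and $K_1,b>0$.

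**(A1)** $v$ is at least $\sigma_2$ times the largest decrease in the squared linearized violation along $-\nabla C_kC_k$ within the radius $\sigma_1\delta$.

**(A2)** $T$ is at least $\sigma_3$ times the largest decrease in $q_k$ from $s^n$ along $-W_kW_k^T\nabla q_k(s^n)$ within the trust region.

**(A3)** $\|s^n\|\le K_1c_k$.

**(A4)** The singular values of the basis matrices $W_k$ lie in a compact subset of $(0,\infty)$.

**(A5′)** $\|\lambda_k\|\le b\Lambda_k$, and $\|\lambda^+\|\le b\Lambda_k$ at every trial of iteration $k$.

**(A6′)** $\|H_k\|\le bB_k$.

The numbering follows [5], whose last two assumptions concern the merit function and penalty update described above. The original class corresponds to $\Lambda_k=B_k=1$.

## 3 PROBLEM ASSUMPTIONS

Our assumptions on (EQ) are those of [5]. There is a convex set $\Omega$, containing the iterates and trial points, with the following properties.

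**(P1)** $f$ and $C$ are twice continuously differentiable on $\Omega$.

**(P2)** The columns of $\nabla C(x)$ are linearly independent on $\Omega$.

**(P3)** The functions $f$ and $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded on $\Omega$.

## 4 GLOBAL CONVERGENCE

Throughout this section, (P1)–(P3) hold and the algorithm belongs to DEM$(\Lambda,B)$. Define

$$a_k=B_k^{-4/5}\Lambda_k^{-6/5},\qquad w_k=a_k^2/\Lambda_k=B_k^{-8/5}\Lambda_k^{-17/5}.$$

Rounding $B_k$ and $\Lambda_k$ up to powers of two leaves the class unchanged and alters $w_k$ by at most a fixed factor. We therefore assume that they are powers of two.

Constants may depend on the parameters and bounds of Sections 2 and 3 and, from Section 4.2 on, on a number $\varepsilon$. They never depend on $k$, on the trial, or on the sequences $\{\Lambda_k\}$ and $\{B_k\}$. We write $X\lesssim Y$ when $X\le KY$ for such a constant $K>0$. When only one iteration is involved, we omit the subscript from $c$, $g$, $B$, and $\Lambda$.

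### 4.1 Technical Lemmas

The first three lemmas adapt estimates from [2] and [5], with the dependence on $\Lambda$ and $B$ made explicit.

**Lemma 4.1.** *Let $\hat g=\|W_k^T\nabla q_k(s^n)\|$. There are constants $K_2,K_3>0$ such that every trial satisfies*

$$v\ge K_2c\min\{c,\delta\},\qquad T\ge K_3\hat g\min\{\hat g/B,\delta\}.$$

*Proof.* We use the following estimate of Powell (1975)[12]. Suppose a quadratic has gradient $p$ at the origin and a Hessian of norm at most $L$. Minimizing it along $-p$ within distance $\Delta$ lowers it by at least $\frac12\|p\|\min\{\|p\|/L,\Delta\}$.

For $v$, take $p=2\nabla C_kC_k$, whose norm is $\gtrsim c$, and $\Delta=\sigma_1\delta$. For $T$, apply the estimate to $z\mapsto q_k(s^n+W_kz)$, with $L\lesssim B$ and $\Delta=(1-\sigma_1)\delta/\|W_k\|$. □

In particular, $\|A\|\le c$, and $v>0$ if $c>0$. If $c=0$ and $g>0$, then $s^n=0$ and $N=-T<0$. Hence (3) is well defined, and every trial has $s\ne0$ and $Pred>0$.

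**Lemma 4.2.** *There are constants $K_4,K_5>0$ such that every trial satisfies*

$$|Ared-Pred|\le K_4\big(\Lambda\|s\|^2+\rho c\|s\|^2+\rho\|s\|^4\big), \tag{5}$$

$$N\le-T+K_5\Lambda c. \tag{6}$$

*Proof.* Let $Q=C(x_k+s)-A$, so that $\|Q\|\lesssim\|s\|^2$. By (2),

$$\begin{aligned}Pred-Ared={}&f(x_k+s)-f_k-\nabla f_k^Ts-\tfrac12s^TH_ks\\&+(\lambda^+)^TQ+\rho\,(2A^TQ+\|Q\|^2).\end{aligned} \tag{7}$$

This gives (5), because $\|A\|\le c$ and $1\le B\le\Lambda$. Next,

$$N+T=\nabla_x\ell_k^Ts^n+\tfrac12(s^n)^TH_ks^n+(\lambda^+-\lambda_k)^TA.$$

Each term on the right is $\lesssim\Lambda c$ by (A3), (A5′), and (A6′). □

**Lemma 4.3.** *Every trial satisfies*

$$\min\{c,\delta\}\gtrsim c/\Lambda,\qquad Pred\gtrsim\rho c^2/\Lambda. \tag{8}$$

*If (3) increases the penalty parameter, then $\rho\lesssim\Lambda^2/c$.*

*Proof.* At the first trial, $\delta\ge\delta_{\min}\gtrsim c$. Any later radius is $\alpha\|s\|$ for a rejected step $s$, so it suffices to show that rejected steps satisfy $\|s\|\gtrsim c/\Lambda$.

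This is clear if $\|s\|\ge c$. Otherwise (4), Lemma 4.1, and (5) give

$$\rho c\|s\|\lesssim(1-\eta_1)Pred<|Ared-Pred|\lesssim\rho\Lambda\|s\|^2.$$

This proves the first bound. It follows that $v\gtrsim c^2/\Lambda$. The other two assertions now follow from (4), and from (3) and (6), respectively. □

The next lemma allows us to freeze the penalty parameter as long as it changes only by a small factor.

**Lemma 4.4.** *There is a constant $\zeta>1$ such that, whenever $R\le\rho_k\le\zeta R$,*

$$\Phi(x_k,\lambda_k;R)-\Phi(x_{k+1},\lambda_{k+1};R)\ge\tfrac12\eta_1Pred_k.$$

*Proof.* Since $C$ is Lipschitz continuous on $\Omega$,

$$c_k^2-c_{k+1}^2\le\min\{c_k^2,\,2c_k|c_k-c_{k+1}|\}\lesssim c_k\min\{c_k,\delta_k\}.$$

By (4), Lemma 4.1, and the acceptance test, $\rho_k(c_k^2-c_{k+1}^2)\le K_6Ared_k$ for a constant $K_6>0$. The difference in the statement equals

$$Ared_k-(\rho_k-R)(c_k^2-c_{k+1}^2),$$

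which is at least $[1-(\zeta-1)K_6]Ared_k$. Take $\zeta=1+1/(2K_6)$. □

### 4.2 Intermediate Results

In this subsection and the next, we fix $\varepsilon\in(0,1]$ and an index $\bar k$ such that the algorithm has not stopped at any $k\le\bar k$ and

$$g_k+c_k\ge\varepsilon\qquad(0\le k\le\bar k). \tag{9}$$

Only these iterations are considered. We begin with a version of Lemma 4.6 of [5].

**Lemma 4.5.** *There are constants $\gamma,\beta,\beta_1\in(0,\frac12]$ with the following properties.*

*(i) If $c\le\varepsilon/2$ and $B\|s^n\|\le\beta_1$, then $T\ge2\gamma\min\{\delta,1/B\}$.*

*(ii) If*

$$\Lambda c\le\beta\min\{\delta,1/B\}, \tag{10}$$

*then the trial does not increase the penalty parameter, and*

$$Pred\ge\gamma\min\{\delta,1/B\}+K_2\rho c^2. \tag{11}$$

*Proof.* In (i) we have $g\ge\varepsilon/2$. Also $|\hat g-g|\lesssim B\|s^n\|$, so $\hat g\ge\varepsilon/4$ if $\beta_1$ is small. Lemma 4.1 then gives (i).

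Under (10), we have $c\le\beta$, $c\le\delta$, and $B\|s^n\|\le K_1\beta$. Choose $\beta\le\min\{\varepsilon/2,\beta_1/K_1,\gamma/K_5\}$. Then (i) and (6) give $N\le-\gamma\min\{\delta,1/B\}$. Together with Lemma 4.1, this proves (ii). □

**Lemma 4.6.** *Iteration $k$ has finitely many trials, and each satisfies*

$$\rho\lesssim\Lambda_k^4. \tag{12}$$

*There is also a constant $\beta_2\in(0,1]$ such that $c_k\le\beta_2\Lambda_k^{-2}$ implies $Pred_k\gtrsim\Lambda_k^{-4/3}$.*

*Proof.* Consider a rejected trial that satisfies (10), and put $t=\|s\|$. Suppose that

$$\Lambda t\le\min\{1,(1-\eta_1)\gamma/(2K_4)\}.$$

Then $t\le\min\{\delta,1/B\}$. We combine (5) and (11) and absorb the term $\Lambda t^2$, obtaining

$$t+\rho c^2\lesssim\rho t^2(c+t^2).$$

The second term on the left forces $c\lesssim t^2$. The first then gives $t\gtrsim\rho^{-1/3}$. If the supposition fails, then $t\gtrsim1/\Lambda$. In both cases the next radius satisfies

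$$\delta'\ge K_7\min\big\{1/\Lambda,\ \max\{\sqrt c,\rho^{-1/3}\}\big\} \tag{13}$$

for a constant $K_7>0$.

Choose $\beta_2=\min\{\beta,\beta\delta_{\min},(\beta K_7)^2\}$, and let $c\le\beta_2\Lambda^{-2}$. Then $\Lambda c\le\beta\min\{\delta_{\min},1/B\}$, so the first trial satisfies (10). If a trial satisfying (10) is rejected, (13) gives $\delta'\ge K_7\sqrt c$. Hence

$$\Lambda c\le\sqrt{\beta_2}\sqrt c\le\beta\delta'.$$

By induction, all trials of the iteration satisfy (10).

The penalty parameter can therefore increase only at iterations $j$ with $c_j>\beta_2\Lambda_j^{-2}$. By Lemma 4.3, the new value is $\lesssim\Lambda_j^4$. Monotonicity of $\{\Lambda_k\}$ gives (12).

When $c\le\beta_2\Lambda^{-2}$, (12) and (13) show that all radii are $\gtrsim\Lambda^{-4/3}$, and (11) gives the bound on $Pred$. Otherwise (8) bounds the radii away from zero. Each rejection multiplies the radius by at most $\alpha$, so the number of trials is finite. □

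The next lemma shows that an iteration with a small radius lowers a function that contains no multipliers. The use of an exact penalty function to measure the descent of such steps goes back to Han (1977)[8]. We add a square-root term, which registers small gains in feasibility.

**Lemma 4.7.** *There are constants $M,\theta,t_0>0$ such that, with*

$$V_k=f_k+Mc_k+\theta\sqrt{c_k},$$

*the following statements hold.*

*(i) If $\delta_k\le t_0/B_k$, then $V_k-V_{k+1}\gtrsim\sqrt{c_k}/\Lambda_k$.*

*(ii) If $\delta_k>t_0/B_k$, then $Pred_k\gtrsim\rho_k^{1/4}(B_k\Lambda_k)^{-2}$.*

*Proof.* Consider the accepted trial and put $\mu=\min\{c,\delta\}$. We have $\|s^n\|\lesssim\mu$ and $\|s^t\|\le2\delta$. Lemma 4.1 gives $\|A\|\le c-K_2\mu/2$. Moreover,

$$T=-\nabla f_k^Ts^t-(s^n)^TH_ks^t-\tfrac12(s^t)^TH_ks^t.$$

By Taylor's theorem, there is a constant $K_8>0$ such that

$$f_{k+1}\le f_k-T+K_8\mu+K_8B\delta^2,\qquad c_{k+1}\le c-\tfrac12K_2\mu+K_8\delta^2.$$

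Set

$$M=\frac{2(K_8+1)}{K_2},\qquad\theta=\frac\gamma{\sqrt{K_8}},\qquad t_0=\min\Big\{\frac\varepsilon2,\ \beta_1,\ \frac\gamma{K_8(1+M)}\Big\}.$$

Let $\delta\le t_0/B$. If $c>\varepsilon/2$, then $\mu=\delta$. Otherwise Lemma 4.5(i) applies. In either case $T+\mu\ge2\gamma\delta$, so

$$(f_k+Mc_k)-(f_{k+1}+Mc_{k+1})\ge T+\mu-K_8(1+M)B\delta^2\ge\gamma\delta.$$

Since $\sqrt{c_{k+1}}\le\sqrt{c-K_2\mu/2}+\sqrt{K_8}\,\delta$, we obtain

$$V_k-V_{k+1}\ge\theta\big(\sqrt c-\sqrt{c-K_2\mu/2}\,\big).$$

Part (i) follows because $\mu\gtrsim c/\Lambda$ by (8).

Now let $\delta>t_0/B$. If (10) holds, then $Pred\gtrsim1/B\ge\Lambda(B\Lambda)^{-2}$, and (12) gives (ii). If (10) fails, both $c$ and $\delta$ are $\gtrsim(B\Lambda)^{-1}$. Then (4) and Lemma 4.1 give $Pred\gtrsim\rho(B\Lambda)^{-2}$, which also implies (ii). □

### 4.3 Counting the Iterations

For $R\in\{1,\zeta,\zeta^2,\dots\}$, define the block

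$$\mathcal K_R=\{k\le\bar k:\ R\le\rho_k<\zeta R\}.$$

It consists of consecutive integers. Fix $R$ and put $\phi_k=\Phi(x_k,\lambda_k;R)$. For $k\in\mathcal K_R$, Lemma 4.4, (A5′), and (12) give

$$\phi_k-\phi_{k+1}\gtrsim Pred_k,\qquad|\phi_k-f_k|\le b\Lambda_kc_k+Rc_k^2,\qquad R\lesssim\Lambda_k^4. \tag{14}$$

Thus $\phi_k$ decreases along the block. If the values $\phi_k$ for $k$ in a subset $\mathcal I$ of the block lie in an interval of length $L$, then

$$\sum_{k\in\mathcal I,\ k<\max\mathcal I}Pred_k\lesssim L. \tag{15}$$

Call $k\in\mathcal K_R$ *slow* if

$$\beta_2\Lambda_k^{-2}<c_k<a_k\qquad\text{and}\qquad Rc_k\le\Lambda_k.$$

Put $E_0=2\sup_\Omega|f|+b+1$. Since $\Lambda_ka_k\le1$, every slow iteration satisfies

$$|\phi_k-f_k|\le(b+1)\Lambda_kc_k,\qquad|\phi_k|\le E_0. \tag{16}$$

**Lemma 4.8.** *The sum of $w_k$ over the iterations of $\mathcal K_R$ that are not slow is $\lesssim R^{-1/20}$.*

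*Proof.* Such an iteration falls into one of three cases.

- If $c\le\beta_2\Lambda^{-2}$, Lemma 4.6 gives $Pred_k\gtrsim\Lambda^{-2}$.
- If $c>\beta_2\Lambda^{-2}$ and $Rc>\Lambda$, (8) gives $Pred_k\gtrsim c\gtrsim\Lambda^{-2}$.
- If $c\ge a_k$, (8) gives $Pred_k\gtrsim Rw_k$.

Since $\Lambda^{-2}\ge\Lambda w_k\gtrsim R^{1/4}w_k$, all three cases give $Pred_k\gtrsim R^{1/4}w_k$. Any single weight satisfies $w_k\le1/\Lambda_k\lesssim R^{-1/4}$. By (15), the iterations that are not slow and have $|\phi_k|\le E_0$ contribute $\lesssim R^{-1/4}$.

Next fix $E=2^iE_0$ with $i\ge0$, and consider the iterations with $E<|\phi_k|\le2E$. By (14),

$$b\Lambda c+Rc^2\ge E/2.$$

One of the two terms is at least $E/4$, and in either case $R\Lambda^2c^2\gtrsim E$. Hence $Pred_k\gtrsim E\Lambda_k^{-3}$ by (8). It follows from (15) that $\sum\Lambda_k^{-3}\lesssim1$ over these iterations, the last term being at most one.

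For these iterations we also have $E\lesssim\Lambda_k+R\lesssim\Lambda_k^4$, and so $RE\lesssim\Lambda_k^8$. Therefore

$$w_k\le\Lambda_k^{-2/5}\Lambda_k^{-3}\lesssim(RE)^{-1/20}\Lambda_k^{-3}.$$

Their total weight is $\lesssim(RE)^{-1/20}$. Summing over $i$ completes the proof. □

A slow iteration may lower $\phi_k$ by much less than $w_k$. We show that slow iterations cannot occur too often near one level of $\phi_k$.

**Lemma 4.9.** *The sum of $w_k$ over the slow iterations of $\mathcal K_R$ is $\lesssim R^{-1/4}$.*

*Proof.* Fix a pair $(B,\Lambda)$, and let $\mathcal S$ be the set of slow iterations with $(B_k,\Lambda_k)=(B,\Lambda)$. Assume that $\mathcal S$ is nonempty, and let $a$ be the common value of $a_k$ on it. Every index between two members of $\mathcal S$ lies in the same block and has the same pair.

By Lemma 4.7(ii) and (14), any such iteration with $\delta_k>t_0/B$ lowers $\phi_k$ by at least

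$$P=K_9R^{1/4}(B\Lambda)^{-2},$$

where $K_9>0$ is a constant. Note that $P\lesssim1/\Lambda$.

Partition the real line into half-open intervals of length $P$. Group the members of $\mathcal S$ according to the interval that contains $\phi_k$. If $k<l$ belong to one group, then $\phi_k-\phi_l<P$. Lemma 4.7(i) therefore applies to each of the iterations $k,\dots,l-1$, and

$$V_k-V_l\gtrsim\sqrt{c_k}/\Lambda. \tag{17}$$

Let $z=2^{-i}a$ with $i\ge0$, and consider the members of one group with $z/2\le c_k<z$. If there are any, then $z\gtrsim\Lambda^{-2}$. Hence $P\lesssim\Lambda z$ and $\sqrt z\lesssim\Lambda z$, and (16) gives $|V_k-\phi_k|\lesssim\Lambda z$.

The corresponding values $V_k$ thus lie in an interval of length $\lesssim\Lambda z$. By (17), they are separated by distances $\gtrsim\sqrt z/\Lambda$. Their number is therefore $\lesssim1+\Lambda^2\sqrt z\lesssim\Lambda^2\sqrt z$.

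Summing over $i$, we find that a group has $\lesssim\Lambda^2\sqrt a$ members. Its total weight is

$$\lesssim\Lambda^2\sqrt a\cdot\frac{a^2}\Lambda=\Lambda a^{5/2}=(B\Lambda)^{-2}.$$

Let $L_{\mathcal S}=\phi_{\min\mathcal S}-\phi_{\max\mathcal S}$. There are at most $2+L_{\mathcal S}/P$ groups, so

$$\sum_{k\in\mathcal S}w_k\lesssim(B\Lambda)^{-2}+R^{-1/4}L_{\mathcal S}.$$

Finally we sum over the pairs $(B,\Lambda)$. Different pairs occupy disjoint ranges of indices, so (16) and monotonicity give $\sum L_{\mathcal S}\le2E_0$. Since $B$ and $\Lambda$ are powers of two with $B\ge1$ and $\Lambda\gtrsim R^{1/4}$, we also have $\sum(B\Lambda)^{-2}\lesssim R^{-1/2}$. □

### 4.4 Main Result

**Theorem 4.10.** *Let $1\le B_k\le\Lambda_k$ be nondecreasing, let the algorithm belong to DEM$(\Lambda,B)$, and let (P1)–(P3) hold. Every iteration has finitely many trials. For each $\varepsilon\in(0,1]$ there is a constant $\Gamma(\varepsilon)$ such that, if iterations $0,\dots,\bar k$ are performed and satisfy $g_k+c_k\ge\varepsilon$, then*

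$$\sum_{k=0}^{\bar k}B_k^{-8/5}\Lambda_k^{-17/5}\le\Gamma(\varepsilon). \tag{18}$$

*Suppose also that (1) holds. Then the algorithm terminates for every $\varepsilon_{tol}>0$. For $\varepsilon_{tol}=0$, it either stops at a first-order point or satisfies*

$$\liminf_{k\to\infty}\ \big[\,\|W_k^T\nabla f_k\|+\|C_k\|\,\big]=0. \tag{19}$$

*Proof.* If the algorithm has not stopped by iteration $\bar k$, then (9) holds for some $\varepsilon>0$. Lemma 4.6 shows that this iteration has finitely many trials.

The blocks partition $\{0,\dots,\bar k\}$. Lemmas 4.8 and 4.9 give

$$\sum_{k=0}^{\bar k}w_k\lesssim\sum_{j=0}^\infty\zeta^{-j/20}<\infty,$$

which is (18).

In an infinite run, every $g_k+c_k$ is positive. If the lower limit were positive, then (9) would hold with a single $\varepsilon$ for all $\bar k$, and (18) would contradict (1). This proves (19), and hence termination for positive tolerances. □

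**Corollary 4.11.** *Let Algorithm 2.1 satisfy (A1)–(A4), and let (P1)–(P3) hold. It terminates for every $\varepsilon_{tol}>0$ in each of the following cases.*

*(i) $\{H_k\}$ is bounded, and the multiplier estimates of iteration $k$ are $O((k+1)^{5/17})$.*

*(ii) $H_k=\nabla_x^2\ell(x_k,\lambda_k)$, and the multiplier estimates of iteration $k$ are $O((k+1)^{1/5})$.*

*Proof.* Take $B_k=1$ in (i) and $B_k=\Lambda_k$ in (ii). In both cases (1) is the harmonic series. □

## 5 SHARPNESS OF THE RESULT

### 5.1 Necessity of the Growth Condition

Consider the following problem in the variables $x=(y_0,\xi_0,y_1,\xi_1,y_2,\xi_2)$:

$$f(x)=y_0+\xi_0^2,\qquad C(x)=\big(y_1+\xi_1^2,\ y_2+\xi_2^2\big)^T. \tag{20}$$

It satisfies (P1)–(P3) on every ball. With orthonormal $W_k$, we have $g_k=\|\nabla f_k\|\ge1$ at any iterate.

**Theorem 5.1.** *Let $1\le B_k\le\Lambda_k$ be nondecreasing, and suppose that the series in (1) converges. Some member of DEM$(\Lambda,B)$, applied to (20) with $\varepsilon_{tol}<1$, has an infinite run with bounded iterates and trial points. In this run $\rho_k=1$ and $g_k\ge1$ for all $k$.*

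*Consequently, (19) holds for all infinite runs of DEM$(\Lambda,B)$ satisfying (P1)–(P3) if and only if (1) holds.*

*Proof.* We may again assume that $B_k$ and $\Lambda_k$ are powers of two. Take

$$\delta_{\min}=\delta_{\max}=8,\qquad\alpha=\sigma_1=\tfrac12,\qquad\sigma_2=\sigma_3=10^{-4},$$

with any $\eta_1$ and $\beta_o$.

The run is divided into cycles. During a cycle, $B$ and $\Lambda$ denote the values of $B_k$ and $\Lambda_k$ at its first iteration. We use $H_k=B\nabla f_k\nabla f_k^T$ and write $e=\lambda_k^TC_k$.

All iterates will have $|\xi_j|\le1$, nonnegative constraint values, $0<c\le1$, and $e\ge0$. Thus $\|\nabla f_k\|\le\sqrt5$, $\|\nabla C_k\|\le\sqrt5$, and (A6′) holds. Implied constants in this proof are absolute.

*Admissible steps.* For $0<d\le1$, a step of *size* $d$ is specified by numbers $\tau,p,r,r_0$ with $\tau<c$ and

$$\tfrac12\min\{c,d\}\le\tau\le\min\{c,d\},\quad p=\min\Big\{d,\frac1{2B}\Big\},\quad0<r\le d^2,\quad0\le r_0\le d^2.$$

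The component $s^n$ changes $(y_1,y_2)$ by $-\tau C_k/c$.

Let $i\in\{1,2\}$ index a smallest component of $C_k$. Choose $u$ and $u_0$ with $u^2=r$, $u_0^2=r_0$, $u\xi_i\le0$, and $u_0\xi_0\le0$. The component $s^t$ changes

$$(y_i,\xi_i)\ \text{ by }\ (-2\xi_iu,\ u),\qquad(y_0,\xi_0)\ \text{ by }\ (-p-2\xi_0u_0,\ u_0).$$

Then $\nabla C_k^Ts^t=0$ and $\nabla f_k^Ts=-p$. With $\mathbf e_i$ denoting a coordinate vector,

$$A=(1-\tau/c)C_k,\qquad C(x_k+s)=A+r\mathbf e_i,\qquad f(x_k+s)=f_k-p+r_0.$$

The step preserves $|\xi_j|\le1$ and the nonnegativity of the constraints. It also satisfies

$$\sqrt r\le\|s\|\le7d,\qquad v\ge\tfrac12c\min\{c,d\},\qquad T=p-\tfrac12Bp^2\ge\tfrac34p.$$

Suppose $8d\le\delta\le128d$. The Cauchy decrease in (A1) is at most $\min\{c^2,256\sqrt5\,cd\}$. The one in (A2) is at most $\min\{128\sqrt5\,d,1/(2B)\}$. Hence the step satisfies the trust-region bounds and (A1)–(A3), with $K_1=1$.

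*Multipliers.* The other component of $A$ is at least as large as component $i$, and is at least $\|A\|/\sqrt2$. For any numbers $X$ and $Y$, we can therefore choose $\lambda^+$ with

$$(\lambda^+)^TA=X,\qquad r\lambda_i^+=Y,\qquad\|\lambda^+\|\le\frac{2|X|}{\|A\|}+\frac{2|Y|}r. \tag{21}$$

Put $D=\|A+r\mathbf e_i\|^2-\|A\|^2$, so that $0\le D\le3r$. With $\rho=1$, (2) and (7) become

$$N=X-e-T,\qquad Pred-Ared=Y+r_0+D-\tfrac12Bp^2. \tag{22}$$

We will always have $X\le e+T$, so the penalty parameter stays equal to one.

To have a step accepted, take $X=e+T$ and $Y=\frac12Bp^2-r_0-D$. Then $Ared=Pred=v$. The new value $e^+=X+Y$ of $e$ and the new multiplier satisfy

$$e^+=e+p-r_0-D,\qquad\|\lambda^+\|\lesssim\frac{e+p}{\|A\|}+\frac{Bp^2+r_0}r+1. \tag{23}$$

To have a trial of radius $\delta$ rejected, use

$$d=\delta/8,\qquad\tau=\tfrac12\min\{c,d\},\qquad r=d^2,\qquad r_0=0.$$

Take $X=e+T$ if $d\le\sqrt c$, and $X=e$ otherwise. Then $Pred=v$ or $Pred=T+v$, respectively. The choice $Y=Pred+\frac12Bp^2-D$ gives $Ared=0$. Since $\|A\|\ge c/2$, $T\le d$, and $v\le cd$, (21) yields

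$$\|\lambda^+\|\lesssim e/c+c^{-1/2}+c/d+B. \tag{24}$$

The next radius lies in $[\delta/16,\delta/2]$.

We can thus carry out any prescribed step of size $d_*$. We use rejected trials while $\delta>128d_*$, and each of them has size $d\ge d_*$. The radius then lies in $[8d_*,128d_*]$, where the prescribed step is admissible and can be accepted.

*One cycle.* Set

$$\nu=\frac1{12},\quad a=\nu^2B^{-4/5}\Lambda^{-6/5},\quad h=\frac{\nu^2}{B\Lambda},\quad S=\frac{\Lambda a}\nu,\quad J=\Big\lceil\frac{\Lambda\sqrt a}\nu\Big\rceil.$$

From $1\le B\le\Lambda$ we obtain

$$\nu^2\Lambda^{-2}\le a\le h,\qquad\sqrt h\le S\le\nu/B,\qquad J\sqrt a\le2S,\qquad Ja^2\le2h^2. \tag{25}$$

We use three kinds of accepted steps.

- A *short* step has $d=\tau=a/(2\Lambda)$, $r=d^2$, and $r_0=0$.
- A *medium* step with target $c'\in\{a,h\}$ has $d=\sqrt{\max\{c,c'\}}$, $\tau=c-\frac12\min\{c,c'\}$, and $r_0=0$.
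- A *long* step, used only when $c\ge h$, has target $c'=h$, $d=1$, $\tau=c-h/2$, and $r_0=e+p-D$.

For the last two kinds, $r$ is determined by $\|A+r\mathbf e_i\|=c'$. Since $A$ is nonnegative and $\|A\|\le c'/2$, we have $c'/2\le r\le c'\le d^2$ and $D\le(c')^2$.

A cycle starts with $e=0$ and $c=h^-$, where $h^-\ge h$ is the value of $h$ in the preceding cycle. For the first cycle take $h^-=h$, $\lambda_0=0$, $y_1=h$, and all other variables zero. The cycle consists of:

1. one long step;
2. $J$ rounds, each made of a medium step with target $a$ followed by $\Lambda$ short steps;
3. one medium step with target $h$;
4. one long step.

A short step changes $c$ to a value in $[c-d,c]$. Throughout the short steps, both $c$ and $\|A\|$ therefore lie in $[a/2,a]$.

Short and medium steps have $p=d$ and $D\le p$. By (23), each increases $e$ by an amount in $[0,d]$. A long step sets $e$ to zero. The first and last medium steps have size $\sqrt h$, and the others have size $\sqrt a$. Hence, throughout the cycle,

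$$0\le e\le2\sqrt h+J\sqrt a+Ja/2\le6S\le\frac1{2B}. \tag{26}$$

For a long step, $p=1/(2B)$ and $D\le h^2\le p$. Thus $0\le r_0\le1/B\le1$, as required. The cycle ends with $c=h$ and $e=0$, so the next cycle can begin.

We now verify (A5′), using $S/a=\Lambda/\nu$.

- For a short step, $\|A\|\ge a/2$, $e+p\le7S$, and $Bp^2/r=B$.
- For a medium step, $\|A\|\ge a/4$, $r\ge a/2$, $e+p\le7S$, and $Bp^2\le p\le S$.
- For a long step, $\|A\|$ and $r$ are at least $h/2$. Each of $e+p$, $Bp^2$, and $r_0$ is at most $1/B=\Lambda h/\nu^2$.

In each case (23) gives $\|\lambda^+\|\lesssim\Lambda$.

For the rejected trials, we have $c\ge a/2$ and $c/d\le c/d_*\le2\Lambda$. Then (24)–(26) give the same bound. Since $\Lambda\le\Lambda_k$ from the start of the cycle onward, (A5′) holds.

*Boundedness.* Every accepted step lowers $\Phi(\cdot,\cdot\,;1)$ by exactly $v$. We always have $v\le c^2$, and a short step has $v\le a^2/\Lambda$. The decrease over one cycle is therefore at most

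$$(h^-)^2+2h^2+2Ja^2\le(h^-)^2+6h^2.$$

We claim that the sum of $h^2$ over all cycles is finite. A cycle has at least $J\Lambda\ge B^{-2/5}\Lambda^{7/5}$ iterations. If $(B_k,\Lambda_k)$ is constant during the cycle, the sum of $w_k$ over it is at least $(B\Lambda)^{-2}\ge h^2$. These cycles contribute a finite amount because $\sum w_k<\infty$. After any other cycle, $h$ is at least halved, so those cycles also contribute a finite amount.

It follows that $\Phi(x_k,\lambda_k;1)=f_k+e+c_k^2$ is bounded, and hence so is $f_k$. Because $C_k$ and the $\xi_j$ are bounded, (20) shows that the iterates are bounded. Each trial point lies within distance 8 of an iterate. Thus (P1)–(P3) hold on a ball containing the whole run, while $g_k\ge1$ for all $k$.

The final assertion follows by combining this with Theorem 4.10. □

Problem (20) has no minimizer, but this plays no role. Adding $\max\{0,\|x\|^2-L^2\}^3$ to $f$, with $L$ large, makes $f$ coercive and leaves the run unchanged.

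### 5.2 Convergence to the Feasible Set

For bounded multipliers, Theorem 4.11 of [5] states that $c_k\to0$. No unbounded growth bound preserves that conclusion.

**Theorem 5.2.** *Let $\Lambda_k\ge1$ be nondecreasing and unbounded, and let $B_k=1$. Some run of DEM$(\Lambda,B)$ with $\varepsilon_{tol}=0$ satisfies (P1)–(P3) and has $\limsup_k\|C_k\|=1$.*

*Proof.* Use the parameters of the preceding proof. Let

$$x=(z,y,\xi),\qquad f=z^2/2,\qquad C=y+\xi^2,\qquad H_k=\mathrm{diag}(1,0,0).$$

Start at $(1,0,0)$ with $\lambda_0=0$, and take

$$s^n=(0,-C_k,0),\qquad s^t=(-z/2,-2\xi u,u),$$

where $u\in\{0,\pm1\}$ and $u\xi\le0$.

Then $A=0$, and $T=3z^2/8$ is three quarters of the largest possible tangential decrease. Also $C_{k+1}=u^2$, $|\xi|\le1$, and $z_k=2^{-k}$. The steps are admissible, and the run is bounded and infinite. By (7),

$$Pred-Ared=\lambda^+u^2+\rho u^4.$$

Whenever $C_k=0$ and $\rho_{k-1}\le\Lambda_k$, choose $|u|=1$ and $\lambda^+=-\rho_{k-1}$. At all other iterations choose $u=0$ and $\lambda^+=0$. The penalty parameter does not change at a feasible point, so $Ared=Pred$ in both cases.

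After an iteration of the first kind, feasibility is restored in one step. The penalty parameter then stays fixed until $\Lambda_k$ reaches it. Iterations of the first kind therefore occur infinitely often, and each gives $C_{k+1}=1$. □

## 6 CONCLUDING REMARKS

Under (P1)–(P3), and for nondecreasing bounds $1\le B_k\le\Lambda_k$, condition (1) is necessary and sufficient for every member of DEM$(\Lambda,B)$ to terminate at every positive tolerance. With bounded model Hessians, multiplier growth of order $k^\kappa$ is admissible exactly when $\kappa\le5/17$.

An implementation therefore needs no prior bound on the optimal multipliers. It may project arbitrary estimates onto a ball of radius proportional to $(k+1)^{5/17}$ when the model Hessians are bounded, or to $(k+1)^{1/5}$ when they are exact. Either ball eventually contains any given multiplier.

The necessity result concerns the class as a whole. Its example uses two constraints, inexact subproblem solutions, and deliberately unfavorable estimates. We have not determined the threshold for a single constraint, for exact subproblem solutions, or for exact Hessians.

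## REFERENCES

1. R. H. BYRD, J. C. GILBERT, and J. NOCEDAL. A trust region method based on interior point techniques for nonlinear programming. *Math. Prog.*, 89:149–185, 2000.
2. J. E. DENNIS Jr., M. M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. *SIAM J. Optim.*, 7:177–207, 1997.
3. J. E. DENNIS Jr. and L. N. VICENTE. On the convergence theory of trust-region-based algorithms for equality-constrained optimization. *SIAM J. Optim.*, 7:927–950, 1997.
4. N. DIMOU and M. J. O'NEILL. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.
5. M. M. EL-ALEM. On the characterization of Dennis, El-Alem, and Maciel's class of trust-region algorithms. Technical Report CRPC-TR96656, Rice University, 1996, revised 1997.
6. M. M. EL-ALEM. A global convergence theory for Dennis, El-Alem, and Maciel's class of trust-region algorithms for constrained optimization without assuming regularity. *SIAM J. Optim.*, 9:965–990, 1999.
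7. F. A. M. GOMES, M. C. MACIEL, and J. M. MARTÍNEZ. Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters. *Math. Prog.*, 84:161–200, 1999.
8. S.-P. HAN. A globally convergent method for nonlinear programming. *J. Optim. Theory Appl.*, 22:297–309, 1977.
9. M. HEINKENSCHLOSS and L. N. VICENTE. Analysis of inexact trust-region SQP algorithms. *SIAM J. Optim.*, 12:283–302, 2001.
10. G. LECONTE and D. ORBAN. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151, 2023.
11. E. O. OMOJOKUN. *Trust region algorithms for optimization with nonlinear equality and inequality constraints*. PhD thesis, University of Colorado, Boulder, 1989.
12. M. J. D. POWELL. Convergence properties of a class of minimization algorithms. In *Nonlinear Programming 2*, pages 1–27. Academic Press, New York, 1975.
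13. M. J. D. POWELL. On the global convergence of trust region algorithms for unconstrained minimization. *Math. Prog.*, 29:297–303, 1984.
14. Ph. L. TOINT. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. *IMA J. Numer. Anal.*, 8:231–252, 1988.
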